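# Limits on the power of data in worst-case prediction of quantum computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labelled data can let a classical algorithm solve problems that it could not solve alone. Huang et al. captured this with the class BPP/samp, in which a learner sees labelled inputs of one length from an efficient sampler and must then answer every input of that length. We ask whether such data could replace quantum computation altogether. Suppose that every polynomial-time quantum circuit family can be predicted in this way, on all inputs where one outcome has probability at least 2/3. We prove that every language in BQP can then be decided classically with $O(\log n)$ bits of coin-dependent advice, and that factoring has a randomized polynomial-time algorithm. The same conclusions follow from BQP ⊆ BPP/samp if the training inputs come from efficiently printable lists, or under the standard derandomization hypothesis. With no further hypothesis, NP ⊆ BPP/samp holds if and only if NP = RP. Finally, we construct a classical oracle relative to which BPP ≠ BQP ⊆ BPP/samp, with printable lists, and $\Omega(\log n)$ advice bits are necessary.

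## Introduction

A quantum computation that is hard to simulate may still be easy to predict once examples of its output are available. Huang et al. [1] formalized this observation through the class BPP/samp and proved BPP ⊊ BPP/samp ⊆ P/poly. They asked whether the second inclusion is strict, and they expected some efficient quantum computations to lie outside BPP/samp. This raises the question of how far their examples of the power of data can be extended. Could data suffice for every quantum problem?

Two lines of later work bear on the question. The first compares data with advice. Pérez-Guijarro [2] showed that arbitrary training distributions recover all of P/poly, while any one fixed sequence of distributions does not. Marshall, Gyurik and Dunjko [3] placed learning from quantum-generated data inside classes with restricted polynomial advice. An older deterministic relative is the study of languages that can produce their own circuits [4, 5].

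The second line proves average-case learning separations for a prescribed input distribution [6, 7]. These arguments typically use labelled examples that can be generated classically, or assume hardness against circuits.

In BPP/samp the learner chooses its own sampler, so its data need not be classically reproducible. To our knowledge, the known consequences of BQP ⊆ BPP/samp all pass through polynomial advice. For NP, that route gives a collapse of the polynomial hierarchy of the Karp–Lipton type [8]. It is not known to give an algorithm for satisfiability or for factoring.

In this work, we replace polynomial advice by logarithmic advice. The result is unconditional for NP and for the prediction of general quantum circuits. For BQP languages it needs either printable training inputs or a derandomization hypothesis. Logarithmic advice can be searched exhaustively, so problems with checkable answers become classically easy. In particular, worst-case hardness of factoring against ordinary randomized algorithms already gives a quantum model that defeats every classical learner of this kind.

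We also show that the logarithm is the right limit for printable training inputs. Relative to a classical oracle, data decide every BQP language, although BQP is logarithmically many advice bits away from BPP.

## Results

### A. Setup and motivating example

A *learner* is a pair of randomized polynomial-time algorithms $(D,M)$. On input $1^n$, the sampler $D$ produces a string of length $n$. The machine $M$ receives polynomially many independent samples with their labels, together with a test input of length $n$. A language $L$ is in BPP/samp if some learner, given the labels $L(x_i)$, answers each test input correctly with probability at least $2/3$ [1]. We call the learner *explicit* if a deterministic polynomial-time algorithm, on input $1^n$, prints a list containing the support of $D$.

A *quantum model* is a polynomial-time uniform family of quantum circuits with a classical input $x$ and one measured output bit. An input is *decisive* if one outcome has probability at least $2/3$. Each training input, decisive or not, is labelled by one or polynomially many independent runs of the circuit. A learner *predicts* the model if, on every decisive input, it returns the likelier outcome with probability at least $2/3$.

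We use the advice classes of Trevisan and Vadhan [9]. A language is in BPP//$a(n)$ if it has a randomized polynomial-time machine with the following property: for at least $3/4$ of the coin sequences, some advice string of $a(n)$ bits makes the machine correct on all inputs of length $n$. We write BPP//log when $a(n)=O(\log n)$. Logarithms have base two.

Call a Boolean circuit *correct* if it decides $L$ on all inputs of length $n$. To place $L$ in BPP//log, it suffices to generate a correct circuit in randomized polynomial time with probability $1/\mathrm{poly}(n)$. One repeats the generator, and the advice points to a correct output.

We begin with the value of data for a single language. Proofs are in Appendix A.

**Proposition 1.**

1. *A learner that uses $N\ge1$ examples at length $n$ can decide at most $2^{O(N)}$ different Boolean functions on $\{0,1\}^n$, with an absolute implied constant. For every polynomial $N(n)\ge5$, some learner decides $2^{\Omega(N)}$ functions at all large lengths.*
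2. *If $a(n)=\omega(\log n)$ and $a(n)\le n$, then P/$a(n)$ ⊄ BPP/samp. In particular, BPP/samp ≠ P/poly.*

By the first part, data can carry polynomially many bits about one language. Our logarithmic bound must therefore use the assumption that data work for a whole class of problems. The second part strengthens the strict inclusion of Ref. [2] for efficient samplers, and its proof suggests how to use that assumption. A learner gains nothing from its labels if its sampler never finds a positive input.

### B. Collapse to logarithmic advice

**Theorem 1.** *Each of the following hypotheses implies BQP ⊆ BPP//log.*

*(a) Every quantum model is predicted by a classical learner.*

*(b) Every language in BQP has an explicit learner.*

*(c) BQP ⊆ BPP/samp, and some language in $\mathrm{E}=\mathrm{DTIME}(2^{O(n)})$ requires circuits of size $2^{\Omega(n)}$ at all large lengths.*

*Each also implies that integers can be factored in randomized polynomial time.*

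The lower bound assumed in (c) is the usual hypothesis for derandomization [10].

The proof turns a language $L$ into a *locked* problem. An input consists of a key and a question $z$. Its label is $L(z)$ if the key is valid, and zero otherwise. Different input lengths demand keys of different difficulty. A key of level $j$ identifies $j$ positive examples in a training set that is good enough to learn $L$.

At each level, a learner for the locked problem has two options. If its sampler often produces a valid key, we can take a key from the sampler. If it does not, all its labels are likely to be zero. We can then run the learner without data, and any valid key lets us decide $L$.

Now take a key from the highest level that the sampler reaches. Either it identifies all the positive examples, or one further guess extends it to the next level. In both cases we obtain a circuit for $L$ with inverse-polynomial probability. Appendix B gives this argument. Appendix C shows how each hypothesis lets the lock check that a training set is good.

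The same argument applies to classical complexity classes. A conjunctive reduction accepts when all strings in a polynomial-time computable list belong to the target language.

**Theorem 2.** *Let $\mathcal C$ be a class of languages that contains coNP and is closed under intersection and polynomial-time conjunctive reductions. If $\mathcal C$ ⊆ BPP/samp, then $\mathcal C$ ⊆ BPP//log. In particular, NP ⊆ BPP/samp if and only if NP = RP.*

### C. Optimality of the logarithm

One might hope to remove the remaining advice and conclude that BQP = BPP. The next result shows that no relativizing argument derives this from BQP ⊆ BPP/samp.

**Theorem 3.** *There is a classical oracle relative to which*

1. *every language in BQP has an explicit learner and lies in P/log, and*
2. *BQP ⊄ BPP//$\lfloor\frac12\log n\rfloor$.*

*In particular, BPP ≠ BQP ⊆ BPP/samp relative to this oracle.*

The proof that hypothesis (b) implies BQP ⊆ BPP//log relativizes. Theorem 3 therefore matches it up to the constant in the advice length.

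The difficulty is that familiar oracle separations give a quantum computer a long secret, such as a Simon period [11], and a long secret can serve as a key. We arrange that bounded-error quantum algorithms gain only a logarithmic part of the secret. Oracles that share this part form a thick connected region of the Boolean cube, and on such a region a bounded-error quantum algorithm agrees with a single shallow decision tree.

There is also an unrelativized obstacle to improving Theorem 2.

**Proposition 2.** *If P = NP, then some class $\mathcal C$ ⊆ BPP/samp satisfies the assumptions of Theorem 2 and is not contained in BPP//$\lfloor\frac12\log n\rfloor$.*

Reducing the advice in Theorem 2 to $o(\log n)$ bits would thus prove P ≠ NP. Both results are proved in Appendix D.

## Discussion

For one language, data can be worth polynomially many bits. Under the hypotheses of Theorem 1, data can cover all of quantum computation only if logarithmically many bits already cover BQP. This supports the separation anticipated in Ref. [1]. For general quantum models, it now follows from the absence of a randomized polynomial-time factoring algorithm.

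The proofs use two features of the definition in Ref. [1]. The learner must answer every input, and its examples have the same length as that input. Our results do not bound the average error on the training distribution.

Two questions remain open. We have not shown that BQP ⊆ BPP/samp alone implies BQP ⊆ BPP//log. Also, our oracle matches hypothesis (b) only, and we do not claim that (a) or (c) holds relative to it.

## Appendix A: Proofs for the motivating example

**Proof of Proposition 1, part 1.** Let $\mathcal F$ be the set of functions that the learner decides at length $n$, and let $d(f,g)=\Pr_{x\sim D}[f(x)\ne g(x)]$. Distinct $f,g\in\mathcal F$ differ at some test input, where the learner's acceptance probabilities differ by at least $1/3$. Their training sets have total variation distance at most $N\,d(f,g)$. Hence $d(f,g)\ge1/(3N)$.

We now use standard chaining. For $0<\epsilon\le1$, let $P\subseteq\mathcal F$ lie within distance $\epsilon$ of some $f_0$ and have pairwise distances greater than $\epsilon/2$. Choose $f$ uniformly from $P$.

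A majority vote over $O(\log(2/\epsilon))$ independent training sets errs at each input with probability at most $\epsilon/8$. By Markov's inequality, it is within $\epsilon/4$ of $f$ with probability at least $1/2$, and it then identifies $f$ within $P$. Each label differs from that of $f_0$ with probability at most $\epsilon$, so it has entropy $O(\epsilon\log(2/\epsilon))$ given its input. Fano's inequality gives

$$\log|P|\le 2+O\big(N\epsilon\log^2(2/\epsilon)\big).$$

A maximal such $P$ covers the ball by balls of radius $\epsilon/2$. Apply this for $\epsilon=1,\frac12,\frac14,\dots$ until the radius is below $1/(3N)$, when each ball holds one function. Summing gives $\log|\mathcal F|=O(N)$.

For the lower bound, let $k=\lfloor(N-3)/2\rfloor$ and $h=\lfloor n/2\rfloor$. Read the first $2h$ input bits as $\alpha,\beta\in\mathbb F_{2^h}$. For $c\in\{0,1\}^k$, use the field trace to define

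$$f_c(\alpha,\beta)=\mathrm{Tr}\Big(\beta\sum_{i<k}c_i\alpha^i\Big).$$

For large $n$ and $c\ne0$, this equals one on a fraction at least $\frac12(1-k2^{-h})\ge0.4$ of the inputs. So $N$ uniform examples determine $c$ except with probability $2^k(0.6)^N\le1/3$, and Gaussian elimination finds it. ∎

**Proof of part 2.** Fix a learner that uses $N$ examples at length $n$, and suppose it decides the singleton $\{w\}$. At most $10N$ strings have probability above $1/(10N)$ under $D$. If $w$ is not one of them, all labels are zero with probability at least $0.9$. Given all-zero labels, the learner then accepts $w$ with probability above $1/2$, and every other input with probability below $1/2$. This determines $w$. So the learner decides at most $10N+1$ singletons.

Enumerate the learners and assign each its own length $n$ with $2^{a(n)}>10N+1$. At that length, choose a singleton that the learner fails to decide, among the strings that vanish after their first $a(n)$ bits. At unassigned lengths choose $0^n$. The resulting language is in P/$a(n)$ and has no learner. ∎

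## Appendix B: Locked problems

We repeatedly use Adleman's amplification [12], as does Ref. [1]. Suppose a randomized procedure decides $L$ on each input of length $n$ with probability at least $0.55$. Fix the coins and training data of $O(n)$ independent runs and take their majority. By Hoeffding's inequality and a union bound, the resulting circuit is correct with probability at least $9/10$. Throughout, finitely many lengths are handled by a table.

**Definition 1.** A *seed system* for $L$ has, at each length $n$, seeds of a common polynomially bounded length. A polynomial-time map sends a seed $r$ to a list $x_1(r),\dots,x_t(r)\in\{0,1\}^n$. The seed length and $t=t(n)\ge1$ are computable in time polynomial in $n$. Write

$$P(r)=\{i:x_i(r)\in L\}.$$

The system also has sets of seeds $R_0\subseteq R_1\subseteq\dots\subseteq R_{t+1}$ with two properties.

- **(S1)** A randomized polynomial-time algorithm outputs a seed in $R_0$ with probability at least $1/2$.
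- **(S2)** Given $r\in R_{t+1}$ and $P(r)$, a randomized polynomial-time algorithm outputs a correct circuit with probability at least $1/3$.

For $0\le j\le t$, a *key of level $j$* is a pair $(r,S)$ with $S\subseteq P(r)$ and $|S|=j$. It is *strong* if $r\in R_j$, and *weak* if $r\in R_{j+1}$. Every strong key is weak.

Choose a strictly increasing integer polynomial $u(n)>|r|+t+n$. At level $j$, encode a triple $(r,S,z)$ with $|z|=n$ as a padded string of length $u(n)^2+j$. This length determines both $n$ and $j$.

**Definition 2.** A *lock* is a possibly randomized labelling of strings. At length $u(n)^2+j$, each evaluation obeys the following rules except with probability $2^{-n}$.

- If the string encodes $(r,S,z)$ and $(r,S)$ is a strong key of level $j$, its label is $L(z)$.
- If the string does not encode a triple with a weak key of level $j$, its label is zero.

At other lengths all labels are zero. Prediction of a lock is defined as for a quantum model.

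**Lemma 1.** *If a classical learner predicts a lock for $L$, then $L$ ∈ BPP//log.*

**Proof.** Let $m=\mathrm{poly}(n)$ bound the total number of labels that the learner uses at any level, counting repeated evaluations. Call level $j$ *exposed* if one sample at that length contains a weak key with probability at least $1/(20m)$.

Suppose level $j$ is not exposed. For large $n$, all training labels are zero with probability at least

$$1-\tfrac1{20}-m2^{-n}\ge0.9.$$

Run the learner on fresh samples with every label set to zero. For a strong key $(r,S)$ and any $z$, it answers $L(z)$ on $(r,S,z)$ with probability at least $2/3-0.1>0.55$. By amplification, a strong key at an unexposed level yields a correct circuit with probability at least $9/10$. Call this procedure *opening* the level. It uses no true labels.

Our generator picks one of the following $2t+2$ strategies uniformly at random.

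- **Start.** Draw $r$ by (S1), and open level $0$ with $(r,\varnothing)$.
- **Finish at $j$**, for $0\le j\le t$. Take $(r,S)$ from one sample at level $j$, and apply (S2) with $S$ in place of $P(r)$.
- **Extend at $j$**, for $0\le j<t$. Take $(r,S)$ from one sample at level $j$. Choose $i$ uniformly from $\{1,\dots,t\}$, and open level $j+1$ with $(r,S\cup\{i\})$.

On a malformed sample, the generator outputs an arbitrary circuit.

If no level is exposed, Start succeeds with probability at least $9/20$. Otherwise let $j$ be the largest exposed level. At least one of the following events has probability at least $1/(40m)$ for a sample at level $j$.

1. The sample contains a weak key with $S=P(r)$. Since $r\in R_{t+1}$, Finish at $j$ then succeeds with probability at least $1/3$.
2. The sample contains a weak key with $S\subsetneq P(r)$. Then $j<t$, and $i\in P(r)\setminus S$ with probability at least $1/t$. Since $r\in R_{j+1}$, the extended key is strong at level $j+1$. That level is not exposed, so Extend at $j$ succeeds with probability at least $9/(10t)$.

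The generator therefore outputs a correct circuit with probability at least $1/\big(120\,mt(2t+2)\big)$. ∎

## Appendix C: Proofs of the collapse theorems

### 1. General quantum models

Assume hypothesis (a) and let $L$ ∈ BQP. Apply the hypothesis to a circuit family for $L$ with error $2^{-n}$. Its measured labels equal the true labels except with negligible probability. After amplification, this gives $L$ ∈ BPP/samp.

Amplify this learner as in Appendix B. Let a seed $r$ consist of all the coins used, and let $x_1(r),\dots,x_t(r)$ be all the training inputs. Write $C_r$ for the circuit built with their true labels. It is correct for at least $9/10$ of the seeds. Define

$$e(r)=\Pr_{r'}\big[C_r\text{ mislabels some }x_i(r')\big],\qquad \theta=\frac1{2t+2},\qquad R_j=\{r:e(r)\le j\theta\}.$$

A correct $C_r$ has $e(r)=0$, so (S1) holds.

For (S2), let $r\in R_{t+1}$, so that $e(r)\le1/2$. Build $C_r$ from $P(r)$. Draw a fresh seed $r'$, label its list using $C_r$, and build the resulting circuit. With probability at least $1-\frac12-\frac1{10}>\frac13$, this circuit equals $C_{r'}$ and is correct.

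A quantum model now implements a lock. On $(r,S,z)$ at level $j$, it does the following.

1. Compute $P(r)$, and check that $S\subseteq P(r)$ and $|S|=j$.
2. Build $C_r$. Estimate $e(r)$ to within $\theta/3$ by testing it against $L$ on the lists of $O(n/\theta^2)$ fresh seeds. Check that the estimate is at most $(j+\frac12)\theta$.
3. Output $L(z)$ if both checks pass. Otherwise, and on malformed inputs, output zero.

This takes polynomially many evaluations of $L$, and the total failure probability can be made at most $2^{-n}$. Barring failure, seeds in $R_j$ pass the second check and seeds outside $R_{j+1}$ do not. So the model is a lock. Hypothesis (a) supplies a learner for it, and Lemma 1 gives $L$ ∈ BPP//log.

### 2. Explicit learners

Assume hypothesis (b) and let $L$ ∈ BQP. Use a single empty seed, contained in every $R_j$, whose list is the printed list of an explicit learner for $L$. The labels of this list let us simulate training, so amplification gives (S2).

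The lock is the language of triples with $S\subseteq P(r)$, $|S|=j$ and $z\in L$. It lies in BQP, so it has a learner and Lemma 1 applies. Every step remains valid when all machines and circuits have access to an oracle.

### 3. Seeds from hard truth tables

We use the following form of the hardness-to-randomness theorem [10, 13]. There are a constant $c$ and a deterministic algorithm that, given $s$ and a truth table $r$, prints a list of $s$-bit strings in time $\mathrm{poly}(|r|,s)$. The length of the list depends only on $|r|$ and $s$. If $r$ has no circuit of size $s^c$, then every circuit of size $s$ has the same acceptance probability on the list as on uniform strings, up to $1/10$.

Let $L$ ∈ BPP/samp. For a fixed test input $z$, consider the map from all the learner's coins to its answer, with the samples labelled correctly. Since $L$ ∈ P/poly, this map has a circuit of size $s=\mathrm{poly}(n)$.

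Let a seed be a truth table $r$ on $k=O(\log s)$ variables. Run the learner's sampler with each pseudorandom string produced from $r$, and list all the resulting training inputs. If $r$ has no circuit of size $s^c$, then for every $z$ at least a fraction $2/3-1/10$ of these runs answer correctly. Their majority is a correct circuit, computable from $r$ and $P(r)$. So (S2) holds for all such seeds.

Under hypothesis (c), choose $k=O(\log s)$ so that the hard language in E has no circuit of size $s^c$ at length $k$. Let every $R_j$ consist of that one truth table. It is computable in polynomial time, so (S1) holds. The lock is the language

$$\{(r,S,z): r\in R_0,\ |S|=j,\ x_i(r)\in L\text{ for all }i\in S,\ z\in L\}. \tag{C1}$$

For $L$ ∈ BQP this language is in BQP, and Lemma 1 gives $L$ ∈ BPP//log.

For Theorem 2, let $L\in\mathcal C$. Choose $k=O(\log s)$ so that at least half of all truth tables have no circuit of size $s^c$, which is possible by counting. Let every $R_j$ be the set of these tables. A uniform seed satisfies (S1), and membership in $R_0$ is a coNP condition. Thus (C1) is the intersection of a coNP language with a language conjunctively reducible to $L$. It belongs to $\mathcal C$, and Lemma 1 applies.

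### 4. Removing the advice

For problems with checkable answers, we try every advice string, as in Refs. [8, 9].

The language of pairs $(a,b)$ of $k$-bit integers such that $a$ has a divisor in $[2,b]$ is in BQP [14]. Suppose it is in BPP//log. Draw the coins, and use each advice string in a binary search for the least divisor of $a$. If $a$ is composite, one of these searches finds a proper divisor with probability at least $3/4$, and division verifies it. Repetition and recursion factor $a$ in randomized polynomial time. This completes Theorem 1.

The class BPP/samp is closed under complement, by flipping the labels and the answer. So NP ⊆ BPP/samp lets us apply the first part of Theorem 2 to coNP, which places SAT in BPP//log. Use each advice string to search for a satisfying assignment, padding the restricted formulas to a common length. Accept only if an assignment is verified. This gives NP = RP. The converse follows from RP ⊆ BPP ⊆ BPP/samp, and Theorem 2 is proved. ∎

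## Appendix D: Proofs that the logarithm is needed

### 1. Learning from a list of candidates

**Lemma 2.** *Suppose that at each large length, deterministic polynomial-time algorithms can enumerate and evaluate polynomially many candidate functions, and can print a list of inputs. Suppose that one candidate agrees with $L$ at that length, and that any two unequal candidates differ on a listed input. Then $L$ ∈ P/log and $L$ has an explicit learner. This also holds relative to any oracle.*

**Proof.** The advice names a correct candidate. The learner samples uniformly from the list, with $0^n$ added, often enough to see every entry with probability at least $2/3$. Any candidate consistent with all these labels is correct. ∎

**Proof of Proposition 2.** For an infinite bit sequence $\beta$, let $T=\{1^{2^i}:\beta_i=1\}$ and $\mathcal C=\mathrm P^T$. If P = NP, this class satisfies the assumptions of Theorem 2.

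At length $n$, a clocked polynomial-time oracle machine depends on $O(\log n)$ bits of $\beta$, which gives polynomially many candidates. Since P = NP, we can find a distinguishing input for each unequal pair. Lemma 2 gives $\mathcal C$ ⊆ BPP/samp.

The class contains the language of strings $x$ that begin with the first $\lfloor\log|x|\rfloor$ bits of $\beta$. Suppose this language is in BPP//$\lfloor\frac12\log n\rfloor$. Guessing the advice and trying all prefixes then recovers those bits with probability at least $\frac34n^{-1/2}$.

For uniformly random $\beta$, any fixed algorithm has average success probability at most $2/n$. By Markov's inequality, the sequences on which it achieves $\frac34n^{-1/2}$ at all large lengths have measure zero. There are countably many algorithms, so a suitable $\beta$ exists. ∎

### 2. Quantum algorithms on connected regions

We use the hybrid bound of Ref. [15]. Suppose a $t$-query quantum algorithm computes a Boolean function $\phi$ with error at most $1/3$ on a subset $R$ of a Boolean cube. Then at any $G\in R$, at most $b=O(t^2)$ disjoint sets of coordinates can each be flipped to give a point of $R$ with the opposite value. Set $\Delta=b^4=O(t^8)$.

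The next lemma adapts the certificate arguments of Refs. [16, 17] to Hamming balls. The principle that a simple Boolean function is determined by its values on a ball appears in Ref. [18].

**Lemma 3.** *Let $R^\circ$ be connected under single-bit flips. Suppose the ball of radius $6\Delta+3$ around each of its points lies in $R$. Then one decision tree of depth at most $\Delta$ computes $\phi$ on all of $R^\circ$.*

**Proof.** Fix $F\in R^\circ$. Put $h=2\Delta+1$, and let $\mathcal B$ be the ball of radius $h$ around $F$.

*Certificates.* For $G\in\mathcal B$, call a set of at most $2h$ coordinates *sensitive* if flipping it changes $\phi$. All points involved lie in $R$. An inclusion-minimal sensitive set has size at most $b$, because after it is flipped, each of its coordinates changes the value on its own.

Take a maximal disjoint family of minimal sensitive sets. Its union has at most $b^2$ coordinates, and we call the values of $G$ there its *certificate*. Any $G'\in\mathcal B$ that agrees with the certificate has $\phi(G')=\phi(G)$. Otherwise the coordinates where $G$ and $G'$ differ would contain a further disjoint minimal sensitive set.

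Every 0-certificate conflicts with every 1-certificate. If two did not, overwriting $F$ with both would give a point of $\mathcal B$ with both values.

*A local tree.* Perform up to $b^2$ rounds. In each round, output 1 if no 0-certificate is consistent with the answers so far. Otherwise query a consistent 0-certificate in full, and output 0 if it is confirmed.

Each round queries a new coordinate of every 1-certificate that was still consistent. After $b^2$ rounds, any consistent 1-certificate has therefore been read in full. Output 1 if there is one, and 0 otherwise. This tree $T_F$ has depth at most $\Delta$ and is correct on $\mathcal B$.

*Continuation.* Let $F,F'\in R^\circ$ be neighbours. Their trees agree on the ball of radius $2\Delta$ around $F$. Suppose they disagree at some point $G$ of the cube. Copy into $F$ the at most $2\Delta$ bits of $G$ that they query. This gives a disagreement inside that ball, which is impossible.

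So $T_F$ and $T_{F'}$ compute the same function on the whole cube. Connectivity finishes the proof. ∎

### 3. Construction of the oracle

We make unwanted quantum machines violate their error bound, as in generic-oracle constructions such as Ref. [19].

**Hidden strings.** Let $n_1$ be a large power of two, and let $n_{i+1}=2^{n_i}$. In stage $i$, write $n=n_i$ and $K=2^n$, and note that $i\le\log n$. The oracle stores a string $F_i$ at addresses of length between $n$ and $O(n)$. It has $K$ blocks, each the table of a function $\{0,1\}^n\to\{0,1\}^n$.

A block has *type* $s\in\{0,1\}^{\log n}$ if it is two-to-one with a nonzero XOR period that begins with $s$. Let $\mathrm{bad}_s(F)$ count the blocks of $F$ that do not have type $s$. Each $F_i$ will have a type $s_i$ with $\mathrm{bad}_{s_i}(F_i)\le K/10$.

**Records.** Enumerate the quantum oracle machines as $M_1,M_2,\dots$, each appearing infinitely often. A *task* is a pair $(j,\ell)$. It concerns $M_j$ on inputs of length $\ell$, clocked at time $t=\ell^j+j$.

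A separate part of the oracle holds one *record* for each task. It contains:

- a set of at most $t$ candidates;
- for each candidate $s$ and input $x\in\{0,1\}^\ell$, a decision tree $T_{s,x}$ of depth $O(t^8)$;
- a list of at most $t^2$ inputs.

Trees are stored as tables that give the next query or the output. A record uses addresses of length greater than $t$ and polynomial in $t$.

We process tasks in order of increasing $t$. Every record that a task can query is therefore already fixed. Stage $i$ handles the tasks with $n_i\le t\le2^{n_i/30}$, and fixes $F_i$ when it ends.

For a task outside all stages, every reachable oracle bit is already fixed. Its record has one candidate, whose trees are constants giving the machine's likelier answer.

**One stage.** A machine $M_j$ is *watched* in stage $i$ if $j\le i/2$ and it was not disqualified in an earlier stage. We maintain three objects:

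- a partial assignment $\pi$ to $F_i$, initially empty;
- a set $\Sigma$ of types, initially all $n$ of them;
- an index $v$, initially $\infty$.

Put $\rho_j=K/(10\cdot2^j)$. A task gets an empty record unless its machine is watched and $j<v$. For such a task, define for each $s\in\Sigma$ the region

$$\Omega_s=\{F\text{ extending }\pi:\ \mathrm{bad}_s(F)\le\rho_j\}.$$

*Case 1.* For some $s\in\Sigma$, $F\in\Omega_s$ and $x\in\{0,1\}^\ell$, the acceptance probability of $M_j$ lies strictly between $1/3$ and $2/3$. Set $v=j$ and $\Sigma=\{s\}$, remember $F$, and leave the record empty.

*Case 2.* Otherwise, for each $s\in\Sigma$ and each $x$, record a tree $T_{s,x}$ of depth at most $\Delta$ that gives the machine's answer on all $F$ extending $\pi$ with $\mathrm{bad}_s(F)\le\rho_j/2$. We show below that these trees exist.

Then consider each pair of distinct $s,s'\in\Sigma$ in turn. Check whether $T_{s,x}(F)\ne T_{s',x}(F)$ for some $x$ and some $F$ extending the current $\pi$. If so, add $x$ to the list, and add to $\pi$ the bits of $F$ that these two trees query.

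Once Case 1 has occurred, $\Sigma$ is a singleton and $\pi$ no longer changes.

**Existence of the trees.** A stage processes at most $n2^{n/30}$ tasks of watched machines. Each adds $O(n^22^{8n/30})$ bits to $\pi$, so $|\pi|=O(n^32^{0.3n})$. Since $\rho_j\ge2^n/(10n)$, a large $n_1$ ensures

$$|\pi|+6\Delta+4\le\rho_j/2. \tag{D1}$$

Work in the cube of positions that $\pi$ leaves free. Start from any $F$ with $\mathrm{bad}_s(F)\le\rho_j/2$. Rewrite the blocks untouched by $\pi$ to one fixed block of type $s$, one block at a time and one bit at a time. Then set the free bits of the other blocks to zero.

The endpoint does not depend on $F$, and $\mathrm{bad}_s\le\rho_j/2+|\pi|+1$ along the path. The union of these paths is connected. By (D1), the ball of radius $6\Delta+3$ around each of its points lies in $\Omega_s$. Lemma 3 supplies the trees.

**Ending the stage.** If $v<\infty$, let $F_i$ be the last remembered string and let $s_i$ be the element of $\Sigma$. The machine $M_v$ now violates its error bound permanently, and we *disqualify* it.

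If $v=\infty$, call the stage *free*. Choose a uniform type $s$ and a uniformly random block of that type. Repeat the block $K$ times and overwrite the result with $\pi$.

Consider a classical algorithm that runs for $q\le2^{n/30}$ steps. The assignment $\pi$ and the records that it can reach were fixed before this random choice. By the collision argument for Simon's problem [11], its view is within total variation distance $O(nq^22^{-n})$ of a view that is independent of $s$. It therefore outputs $s$ with probability at most $2/n$.

Sum this bound over the first $i$ randomized oracle machines, run on $1^n$ for at most $2^{n/30}$ steps. By averaging, we can fix $(s_i,F_i)$ so that each of them outputs $s_i$ with probability at most $2i/n$. Here $\mathrm{bad}_{s_i}(F_i)\le|\pi|$.

### 4. Proof of Theorem 3

Let $M_j$ decide a language with bounded error relative to the finished oracle. It is never disqualified, so it is watched in every stage $i\ge2j$. Each index is disqualified at most once. Hence, in all but finitely many stages, $v>j$ throughout and every task of $M_j$ falls under Case 2.

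In such a stage, $F_i$ extends the final $\pi$, and $s_i$ belongs to $\Sigma$ at all times. Also, $\mathrm{bad}_{s_i}(F_i)$ is at most $\rho_v$ if $v<\infty$, and at most $|\pi|$ otherwise. Both bounds are at most $\rho_j/2$. So candidate $s_i$ is correct on every input of each task of $M_j$.

Suppose two candidates differ at some input when evaluated on $F_i$. Then the check for that pair succeeded during the construction. The bits added to $\pi$ force the two candidates to differ on a listed input.

Records of tasks outside the stages are correct by definition. Lemma 2 now proves the first claim.

For the second claim, let $L^*$ consist, for each $i$, of the strings of length $n_i$ that begin with $s_i$. Running Simon's algorithm on a uniformly chosen block of $F_i$ finds $s_i$ with probability at least $0.9\cdot0.99$. So $L^*$ ∈ BQP.

Suppose $L^*$ ∈ BPP//$\lfloor\frac12\log n\rfloor$. Guessing the advice and trying all $n_i$ prefixes gives a randomized polynomial-time algorithm that outputs $s_i$ with probability at least $\frac34n_i^{-1/2}$ for every $i$.

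The first $i$ stages disqualify at most $i/2$ machines, so infinitely many stages are free. In every sufficiently late free stage, this algorithm succeeds with probability at most

$$\frac{2i}{n_i}\le\frac{2\log n_i}{n_i}<\frac34\,n_i^{-1/2}.$$

This contradiction completes the proof. ∎
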